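\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ow}{\overline{w}}
\newcommand{\ua}{\underline{a}}

\begin{document}
\title{Cash saving, cash input and travelling waves\\ for a prescribed flow of wealth distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A portfolio must have a prescribed wealth distribution at every date, and cash may be paid in or taken out. We determine the least expected cash input and, for each level of input, the greatest expected cash saving over all adapted strategies. A change of variables turns the Fokker--Planck equation into the travelling-wave equation of a reaction--diffusion model, in which the Sharpe ratio is the wave speed. No input is needed exactly when the Sharpe ratio is at least the spreading speed of that model, and the extremal cash rates are half the squared boundary slopes of two semi-waves. We also characterize the flows of self-financing portfolios, which extends Dupire's formula to nonzero Sharpe ratios. For a stationary distribution the greatest saving is given by its R\'enyi entropy. For a translating distribution the least input obeys a Brunet--Derrida law.
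\end{abstract}

\section{Introduction}

An investor may find it easier to describe the distribution of wealth she wants than to name a utility function. \citet{dybvig} computed the least capital that buys a given terminal distribution in a complete market. His approach has been developed for dynamic investment decisions \citep{monin}, nonlinear wealth equations \citep{xxz}, incomplete markets \citep{bs}, consumption at several dates \citep{es} and the sale of an asset \citep{cs}.

\citet{glln} treat the problem by optimal transport. Their unknowns are the flow $(\rho_t)$ of wealth distributions, the drift $B$ and the local variance $A$. A market with Sharpe ratio $\theta$ allows $B\le\theta\sqrt A$. They interpret slack in this inequality as \emph{cash saving} and a violation of it as \emph{cash input}. In their examples both amounts result from a chosen running cost. It is natural to ask what the distributions alone dictate: how much cash can be saved, and how much must be put in? If only the terminal distribution is fixed, the expected saving can be made arbitrarily large and the expected input arbitrarily small (Proposition~\ref{prop:terminal}). We therefore ask the question for the whole flow. This is the situation of a fund that commits to a fan chart of its future wealth, or of an endowment that wants its wealth distribution to stay constant.

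Processes with all marginals prescribed are well understood in the martingale case, which is $\theta=0$. The marginals must increase in convex order \citep{kellerer,lowther}, and the local variance is given by the formula of \citet{dupire}. There is also work on supermartingales \citep{bdn}, on choosing the drift when the diffusion coefficient is given \citep{mikami}, and on identifying a drift from marginals \citep{mbls}. For a portfolio both coefficients are free, and they are tied by a nonlinear constraint. To our knowledge, neither the attainable flows nor the attainable cash rates have been identified in this case.

Our main observation is that wealth should be measured by the coordinate $s=\int_{-\infty}^x\sqrt{\rho_t}$. At each fixed date, the Fokker--Planck equation then becomes the phase-plane form of
\begin{equation}\label{eq:wave}
U''-\theta U'+f(U)=0 ,
\end{equation}
the equation for waves of speed $\theta$ in the model $u_\tau=u_{zz}+f(u)$ of \citet{fisher} and \citet{kpp}. The reaction term $f$ is read off the flow. From this we obtain the exact frontier between input and saving (Theorem~\ref{thm:frontier}). We also obtain a necessary and sufficient condition for a flow to be self-financing, and a one-fund strategy that follows it with the least local variance at every date and wealth level (Theorem~\ref{thm:self}). Theorem~\ref{thm:waves} expresses these answers through spreading speeds and semi-waves. Two consequences are explicit. A stationary density $\rho$ supports a saving rate of $\frac12\theta^2(\int\sqrt\rho)^2$ and no more. A logistic density can be translated upwards without input at any speed up to a threshold, and a small input rate $a$ raises the threshold by a proportion asymptotic to $4\pi^2/\log^2a$.

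The reaction--diffusion tools we use are classical. They are the phase-plane comparison method \citep{hr,fm,aw}, semi-waves \citep{dl}, the variational principle of \citet{bd} and the cutoff correction of \citet{brunet}. What is new is that they solve the portfolio problem exactly. Travelling waves have appeared in models of equity markets, where the reaction term describes the entry and exit of firms \citep{baker}, and \citet{dt} represent certain reaction--diffusion equations as Bellman equations. The mechanism here is different from both.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:frontier} solves it and gives a dual formula. Section~\ref{sec:waves} makes the link with travelling waves, and Section~\ref{sec:explicit} treats examples with cash saving and with cash input. Technical proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

We use the market of \citet{glln}. The horizon is $1$, the interest rate is $0$, and there are $d\ge1$ risky assets with drift $\mu_t$ and invertible volatility matrix $\sigma_t$. We assume that $\nu_t=\sigma_t^{-1}\mu_t$ is deterministic, Borel and bounded. Write $\nu_t=\theta_te_t$, where $\theta_t=\|\nu_t\|$ is the Sharpe ratio and $e_t$ is a Borel unit vector. A portfolio is described by its exposure $H_t\in\R^d$ to the Brownian motion. In terms of the wealth $X_t$ and the proportions $\alpha_t$, this is $H_t=X_t\sigma_t^\intercal\alpha_t$.

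\begin{defn}
A \emph{strategy} consists of a filtered probability space with a $d$-dimensional Brownian motion $W$, an $\mathcal F_0$-measurable initial wealth $X_0$, and progressively measurable processes $H$, $c\ge0$ and $i\ge0$ with $\E\int_0^1(\|H_t\|^2+c_t+i_t)\,dt<\infty$. Its wealth is given by
\[
dX_t=H_t^\intercal(\nu_t\,dt+dW_t)-c_t\,dt+i_t\,dt .
\]
We call $c$ the cash saving and $i$ the cash input. The strategy is \emph{self-financing} if $c=i=0$. It is a \emph{one-fund feedback} if $H_t=h(t,X_t)e_t$ for a Borel function $h$, and $c_t$ and $i_t$ are Borel functions of $(t,X_t)$. It is \emph{long} if in addition $h\ge0$.
\end{defn}

Feedback strategies are thus understood as weak solutions.

\subsection{Cash flows under prescribed wealth distributions}

A terminal target alone puts no limit on the expected cash flows.

\begin{prop}\label{prop:terminal}
Suppose that $\theta_t>0$ for all $t$. Let $x_0\in\R$, let $\bar\rho_1$ have a finite second moment, and let $\varepsilon>0$. There is a strategy with $X_0=x_0$, $X_1\sim\bar\rho_1$, $\E\int_0^1i_t\,dt\le\varepsilon$ and $\E\int_0^1c_t\,dt\ge1/\varepsilon$.
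\end{prop}
\begin{proof}
See Appendix~\ref{app:terminal}.
\end{proof}

We say that a strategy \emph{follows} a flow $(\rho_t)_{t\in[0,1]}$ of probability measures on $\R$ if $X_t\sim\rho_t$ for all $t$.

\begin{problem}\label{prob}
Among all strategies that follow a given flow, find the least expected input rate $\E i_t$ and, for each feasible input rate, the greatest expected saving rate $\E c_t$. Decide also whether a self-financing strategy follows the flow.
\end{problem}

\subsection{Assumptions}

Every flow below is assumed to satisfy two conditions.

\begin{assumption}\label{as:density}
The flow is weakly continuous, and $m_2:=\sup_t\int x^2\,d\rho_t<\infty$. For $t>0$, the measure $\rho_t$ has a density, also written $\rho_t$, which is positive on an open interval $J_t$ and zero outside it.
\end{assumption}

\begin{assumption}\label{as:velocity}
There is a Borel velocity field $v$ such that
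\[
\partial_t\rho+\partial_x(v\rho)=0\ \text{ in distributions},\qquad \int_0^1\!\!\int_\R(1+|x|)\,|v|\,\rho\,dx\,dt<\infty .
\]
\end{assumption}

For a smooth flow, $v(t,x)$ is the speed of the quantile that sits at $x$ at time $t$. Assumption~\ref{as:velocity} holds for every curve that is absolutely continuous in the quadratic Wasserstein distance \citep[Theorem 8.3.1]{ags}. The densities need not be continuous, and $\rho_0$ may be a point mass.

\section{The Cash Frontier}\label{sec:frontier}

We first reduce Problem~\ref{prob} to a differential inequality on a bounded interval, one for each date. The answer is then given by the extremal solutions of that inequality.

\subsection{Change of Variables}

For $t>0$ define
\begin{equation}\label{eq:coord}
S_t(x)=\int_{-\infty}^x\sqrt{\rho_t(y)}\,dy,\qquad L_t=S_t(+\infty),\qquad f_t(S_t(x))=v(t,x)\sqrt{\rho_t(x)}\quad(x\in J_t).
\end{equation}
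The Cauchy--Schwarz inequality with weight $1+x^2$ gives $L_t^2\le\pi(1+m_2)$. The map $S_t$ is an increasing bijection from $J_t$ to $(0,L_t)$, and $\|f_t\|_1=\int|v|\rho_t\,dx$ is integrable in $t$. We call $f_t$ the \emph{reaction term} of the flow. We often omit the index $t$.

\begin{lem}\label{lem:reduction}
\begin{enumerate}
\item Let a strategy follow the flow, and put $A(t,x)=\E[\|H_t\|^2\mid X_t=x]$. For almost every $t$ we have $\frac12A\rho=w\circ S$, where $w\ge0$ is absolutely continuous on $[0,L]$ and
\begin{equation}\label{eq:balance}
w'=\beta-f-\gamma+\iota,\qquad w(0)=w(L)=0 ,
\end{equation}
for functions satisfying
\begin{equation}\label{eq:side}
|\beta|\le\theta\sqrt{2w},\qquad\gamma,\iota\ge0,\qquad\int_0^L\gamma\,ds=\E c_t,\qquad\int_0^L\iota\,ds=\E i_t .
\end{equation}
\item Conversely, let $w,\gamma,\iota\ge0$ and $\epsilon\in\{-1,1\}$ be Borel functions of $(t,s)$. Suppose that for almost every $t$ the function $w$ is absolutely continuous and satisfies \eqref{eq:balance} with $\beta=\epsilon\theta\sqrt{2w}$, and that
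\begin{equation}\label{eq:integrable}
\int_0^1\!\!\int_\R w\circ S\,dx\,dt+\int_0^1\!\!\int_0^{L}(\gamma+\iota)\,ds\,dt<\infty .
\end{equation}
Then a one-fund feedback follows the flow and satisfies $\frac12A\rho=w\circ S$ and \eqref{eq:side}. It is long if $\epsilon=1$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We condition on the current wealth, as in \citet{gyongy}. Let $B,\hat c,\hat\imath$ be Borel versions of the conditional expectations of $H_t^\intercal\nu_t,c_t,i_t$ given $X_t=x$, and put $b=B-\hat c+\hat\imath$. Then $|B|\le\theta\sqrt A$, and It\^o's formula gives
\begin{equation}\label{eq:FP}
\partial_t\rho+\partial_x(b\rho)-\tfrac12\partial_{xx}(A\rho)=0 .
\end{equation}
Subtract the continuity equation. For almost every $t$, the distribution $\partial_x(\frac12A\rho)-(b-v)\rho$ on $\R$ is a constant. Both $A\rho$ and $(b-v)\rho$ are integrable on $\R$, so the constant is zero and
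\begin{equation}\label{eq:primitive}
\tfrac12A\rho(x)=\int_{-\infty}^x(b-v)\rho\,dy,\qquad\int_\R(b-v)\rho\,dy=0 .
\end{equation}
Define $(\beta,\gamma,\iota)\circ S=(B,\hat c,\hat\imath)\sqrt\rho$ and substitute $ds=\sqrt\rho\,dy$. This gives \eqref{eq:balance} and \eqref{eq:side}.

(ii) Define $A,B,\hat c,\hat\imath$ on $J_t$ by the same formulas, and set them to zero elsewhere. Regarding $\epsilon$ as a function of $(t,x)$, equal to $1$ outside $J_t$, we have $B=\epsilon\theta\sqrt A$. Reversing the substitution gives \eqref{eq:primitive}, hence \eqref{eq:FP}. By \eqref{eq:integrable}, $\iint(A+|b|)\rho\,dx\,dt<\infty$.

The superposition principle \citep[Theorem 2.5]{trevisan} states that, for Borel coefficients with this integrability, a weakly continuous probability solution of \eqref{eq:FP} is the flow of marginals of a solution $X$ of the martingale problem for $b\,\partial_x+\frac12A\,\partial_{xx}$. On an extended space, $dX=b\,dt+\sqrt A\,dW^0$ for a scalar Brownian motion $W^0$. Take an independent $d$-dimensional Brownian motion $W^1$ and put
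\[
dW=\epsilon e\,dW^0+(I_d-ee^\intercal)\,dW^1,\qquad H=\epsilon\sqrt A\,e .
\]
By L\'evy's theorem $W$ is a Brownian motion, and $H^\intercal(\nu\,dt+dW)=B\,dt+\sqrt A\,dW^0$.
\end{proof}

The following estimate will be used to check \eqref{eq:integrable}.

\begin{lem}\label{lem:hardy}
Let $w\ge0$ be absolutely continuous on $[0,L]$, with $|w'|\le\theta\sqrt{2w}+|f|$. If $w(L)=0$, then
\[
\int_0^\infty w\circ S\,dx\le8\theta^2m_2+2\int_\R|xv|\rho\,dx .
\]
If $w(0)=0$, the same bound holds for the integral over $(-\infty,0)$.
\end{lem}
\begin{proof}
Put $P(x)=\int_x^\infty\sqrt\rho$, $Q(x)=\int_x^\infty|v|\rho$ and $m(x)=\max_{[S(x),L]}w$. Integrating from $L$ gives $m\le\theta P\sqrt{2m}+Q\le m/2+\theta^2P^2+Q$. Hence $w\circ S\le2\theta^2P^2+2Q$. Hardy's inequality gives $\int_0^\infty P^2\le4\int_0^\infty x^2\rho$, and $\int_0^\infty Q=\int_0^\infty x|v|\rho$. The other half-line is symmetric.
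\end{proof}

Now fix $L>0$, $f\in L^1(0,L)$ and $\theta\ge0$. Let $\cW_\theta(f)$ be the set of absolutely continuous functions $w\ge0$ on $[0,L]$ with $w'\le\theta\sqrt{2w}-f$ almost everywhere. The case of equality is
\begin{equation}\label{eq:ode}
w'=\theta\sqrt{2w}-f .
\end{equation}
The right-hand side is not Lipschitz at $w=0$, so solutions that start from zero need not be unique.

\begin{lem}\label{lem:extremal}
\begin{enumerate}
\item The set $\cW_\theta(f)$ has a least element $\uw$, and $\uw(L)=0$. Equation \eqref{eq:ode} holds almost everywhere on $\{\uw>0\}$, while $\uw'=0$ and $f\le0$ almost everywhere on $\{\uw=0\}$.
\item The function $\uw$ is nonincreasing in $\theta$ and nondecreasing in $f$. In the uniform norm it depends continuously on $(\theta,f)\in[0,\infty)\times L^1$.
\item If $w\ge0$ solves \eqref{eq:ode} on $[0,r]$ and $w(r)=0$, then $w\le\uw$ on $[0,r]$.
\item For $a\ge\uw(0)$, the set $\{w\in\cW_\theta(f):w(0)\le a\}$ has a greatest element $\ow^a$. It solves \eqref{eq:ode} with $\ow^a(0)=a$, and $\ow^a\le M:=2(a+\|f\|_1+\theta^2L^2)$.
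\end{enumerate}
For the data $(L_t,f_t,\theta_t)$ and a Borel function $a_t\ge\uw_t(0)$, both functions are Borel in $(t,s)$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:extremal}.
\end{proof}

\begin{defn}
We set
\[
\ua=\uw(0),\qquad G(a)=\ow^a(L)\quad(a\ge\ua),\qquad\theta^*(f)=\inf\{\theta\ge0:\ \uw(0)=0\}\in[0,\infty].
\]
For the data $(L_t,f_t,\theta_t)$ we write $\ua_t$ and $G_t$.
\end{defn}

By Lemma~\ref{lem:extremal}(ii), $\ua=0$ if and only if $\theta\ge\theta^*(f)$. Also $\ua\le\|f\|_1$, because $s\mapsto\int_s^L|f|$ belongs to $\cW_\theta(f)$.

\subsection{Least Input and Greatest Saving}

We can now state the main result.

\begin{thm}[Cash frontier]\label{thm:frontier}
\begin{enumerate}
\item Every strategy that follows the flow satisfies
\[
\E i_t\ge\ua_t\quad\text{and}\quad\E c_t\le G_t(\E i_t)\qquad\text{for almost every }t .
\]
\item Let $a_t\ge\ua_t$ be an integrable Borel function. There is a sequence of long one-fund feedbacks, each following the flow exactly, such that $\E i^n_t\to a_t$ and $\E c^n_t\to G_t(a_t)$ in $L^1(0,1)$, and $i^n_t=0$ whenever $a_t=0$.
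\end{enumerate}
\end{thm}

\begin{proof}
(i) Take the functions of Lemma~\ref{lem:reduction}(i) and put
\[
y(s)=w(s)+\int_0^s\gamma+\int_s^L\iota .
\]
Then $y\ge w$, so $y'=\beta-f\le\theta\sqrt{2y}-f$ and $y\in\cW_\theta(f)$. Moreover $y(0)=\E i_t$ and $y(L)=\E c_t$. Both bounds follow from $\uw\le y\le\ow^{y(0)}$.

(ii) Write $\ow=\ow_t^{a_t}$. This function need not vanish at the endpoints, so we cut it off there. Let $q(s)$ be the mass of $\rho_t$ below $S_t^{-1}(s)$. It is absolutely continuous and increases strictly from $0$ to $1$. For $n\ge4$ put
\[
\chi_n=\min\{1,(n(1-q)-1)^+\},\qquad
\eta_n=\begin{cases}\min\{1,(nq-1)^+\}&\text{if }a_t>0,\\1&\text{if }a_t=0,\end{cases}
\]
and $y_n=\chi_n\ow+(1-\chi_n)\uw$. Since $\chi_n'(\ow-\uw)\le0$ and the square root is concave, $y_n\in\cW_\theta(f)$. Define
\[
w_n=\eta_ny_n,\qquad\iota_n=\eta_n'y_n+(1-\eta_n)f^+,\qquad\gamma_n=\theta\sqrt{2w_n}-f+\iota_n-w_n' .
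\]
Then $w_n(0)=w_n(L)=0$ and $\iota_n\ge0$. Because $\eta_n\le\sqrt{\eta_n}$,
\[
w_n'\le\eta_n'y_n+\eta_n\bigl(\theta\sqrt{2y_n}-f\bigr)\le\theta\sqrt{2w_n}-f+\iota_n ,
\]
so $\gamma_n\ge0$. Thus \eqref{eq:balance} holds with $\beta=\theta\sqrt{2w_n}$.

If $a_t=0$, then $\iota_n=0$. Otherwise $\eta_n'$ is a probability density whose support shrinks to $\{0\}$, and $y_n=\ow$ on that support. In both cases $\int\iota_n\to a_t$. Since $w_n\le\ow$ and $w_n\to\ow$ on $(0,L)$,
\[
\int_0^L\gamma_n=\int_0^L\bigl(\theta\sqrt{2w_n}-f+\iota_n\bigr)\longrightarrow a_t+\int_0^L\bigl(\theta\sqrt{2\ow}-f\bigr)=G_t(a_t).
\]
Let $M_t$ be the bound in Lemma~\ref{lem:extremal}(iv). Both $\int\iota_n$ and $\int\gamma_n$ are at most $M_t+2\|f_t\|_1+\theta_tL_t\sqrt{2M_t}$, which is integrable in $t$. The two limits therefore hold in $L^1(0,1)$.

It remains to bound the first integral in \eqref{eq:integrable} for fixed $n$. Let $R=\sqrt{nm_2}$. For $|x|\le R$ we use $w_n\le M_t$. For $x>R$, Chebyshev's inequality gives $\chi_n(S(x))=0$, so $w_n\le\uw$ there. For $x<-R$, we have $w_n=0$ if $a_t>0$, and $w_n\le\ow^0$ if $a_t=0$. Lemma~\ref{lem:hardy} applies to $\uw$ on the right and to $\ow^0$ on the left, and its bound is integrable in $t$ by Assumption~\ref{as:velocity}. Lemma~\ref{lem:reduction}(ii) now provides the strategies.
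\end{proof}

The strategies in this proof pay cash in only at the lowest quantiles of wealth, and in the limit they take it out only at the highest. This is why the frontier is in general approached and not attained.

\begin{cor}\label{cor:noinput}
The infimum of $\E\int_0^1i_t\,dt$ over strategies that follow the flow is $\int_0^1\ua_t\,dt$. The flow can be followed without input if and only if $\theta_t\ge\theta^*(f_t)$ for almost every $t$. In that case, over strategies without input,
\[
\sup\E\int_0^1c_t\,dt=\int_0^1G_t(0)\,dt<\infty,\qquad\text{and}\qquad G_t(0)\ge\tfrac12\bigl(\theta_t-\theta^*(f_t)\bigr)^2L_t^2 .
\]
\end{cor}
\begin{proof}
Only the last inequality needs an argument. Take $w\in\cW_{\theta^*}(f)$ with $w(0)=0$ and put $y=w+\frac12(\theta-\theta^*)^2s^2$. Then $y'\le\theta^*\sqrt{2y}-f+(\theta-\theta^*)\sqrt{2y}$, so $y\in\cW_\theta(f)$. Hence
\begin{equation}\label{eq:spare}
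\ow^0(s)\ge\tfrac12(\theta-\theta^*)^2s^2 ,
\end{equation}
and we take $s=L$.
\end{proof}

\subsection{Self-Financing Portfolios}

If cash cannot be withdrawn either, a flow may also be too poor to be followed. This is detected by the reflected reaction term $\check f(s)=-f(L-s)$. Let $\check w$ be the least element of $\cW_\theta(\check f)$, and put
\begin{equation}\label{eq:Astar}
w^*(s)=\max\{\uw(s),\,\check w(L-s)\},\qquad A^*(t,x)=\frac{2\,w_t^*(S_t(x))}{\rho_t(x)}\quad(x\in J_t).
\end{equation}

\begin{thm}\label{thm:self}
A self-financing strategy follows the flow if and only if
\begin{equation}\label{eq:two}
\theta_t\ge\max\{\theta^*(f_t),\theta^*(\check f_t)\}\qquad\text{for almost every }t .
\end{equation}
In that case a self-financing one-fund feedback with $\|H_t\|^2=A^*(t,X_t)$ follows the flow. Every self-financing strategy that follows the flow satisfies $\E[\|H_t\|^2\mid X_t]\ge A^*(t,X_t)$ almost surely, for almost every $t$.
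\end{thm}
\begin{proof}
For a self-financing strategy, Lemma~\ref{lem:reduction}(i) gives $|w'+f|\le\theta\sqrt{2w}$. This says that $w\in\cW_\theta(f)$ and $w(L-\cdot)\in\cW_\theta(\check f)$. Hence $w\ge w^*$, which is the last assertion. Since $w(0)=w(L)=0$, we also get $\uw(0)=\check w(0)=0$, which is \eqref{eq:two}.

Conversely, assume \eqref{eq:two}, so that $w^*$ vanishes at both ends. Write $w^-=\check w(L-\cdot)$. By Lemma~\ref{lem:extremal}(i), $(w^-)'=-\theta\sqrt{2w^-}-f$ almost everywhere on $\{w^->0\}$, and $f\ge0$ almost everywhere on $\{w^-=0\}$. Put $\epsilon=1$ where $\uw\ge w^-$ and $\epsilon=-1$ elsewhere. Two absolutely continuous functions have the same derivative almost everywhere on the set where they agree. Therefore
\[
(w^*)'=\epsilon\theta\sqrt{2w^*}-f
\]
almost everywhere on $\{w^*>0\}$. Almost everywhere on $\{w^*=0\}$ we have $(w^*)'=0$, $f\le0$ and $f\ge0$, so the equation holds there too. Lemma~\ref{lem:hardy} gives \eqref{eq:integrable} with $\gamma=\iota=0$, and Lemma~\ref{lem:reduction}(ii) applies.
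\end{proof}

For $\theta=0$, condition \eqref{eq:two} reads $\int_0^sf\le0\le\int_s^Lf$ for all $s$. This is the differential form of the convex order. Formula \eqref{eq:Astar} then becomes $\frac12A^*\rho=-\int_{-\infty}^xv\rho=\partial_t\int(x-y)^+\rho_t(dy)$, which is Dupire's formula.

Proposition 1 of \citet{glln} shows that the feasible coefficients fill the region $B^2\le\theta^2A$ when $d>1$, but only its boundary when $d=1$. By Theorem~\ref{thm:self}, the two cases produce the same flows within our class. The theorem also settles a family of costs and constraints at once.

\begin{cor}
Assume \eqref{eq:two}. Among self-financing strategies that follow the flow, the feedback of Theorem~\ref{thm:self} minimizes $\E\int_0^1F(t,X_t,\|H_t\|^2)\,dt$ for every Borel $F\ge0$ that is convex and nondecreasing in its last argument. If $d=1$, a self-financing strategy with $|\alpha_t|\le k$ follows the flow if and only if $A^*(t,x)\le k^2\sigma_t^2x^2$ for $\rho_t(dx)\,dt$-almost every $(t,x)$.
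\end{cor}
\begin{proof}
Both statements follow from the minimality of $A^*$, the first by Jensen's inequality conditional on $X_t$.
\end{proof}

\begin{remark}
The Sharpe ratio may also depend on wealth, provided it stays between two positive constants. One then takes $dS=\theta(t,x)\sqrt\rho\,dx$ and $(f,\beta,\gamma,\iota)\circ S=(v,B,\hat c,\hat\imath)\sqrt\rho/\theta(t,x)$. Theorems~\ref{thm:frontier} and~\ref{thm:self} hold with the same proofs and with $1$ in place of $\theta$ in \eqref{eq:ode}.
\end{remark}

\subsection{Dual Problem}

\begin{prop}\label{prop:dual}
For $\theta>0$,
\[
\ua=\max_g\left\{\int_0^Lgf\,ds-\frac{\theta^2}2\int_0^L\frac{g^2}{|g'|}\,ds\right\}.
\]
The maximum is over nonincreasing $g:[0,L]\to[0,1]$, where $g'$ is the almost-everywhere derivative and $0/0=0$.
\end{prop}
\begin{proof}
Integration by parts gives $\int g\uw'\ge-\ua+\int|g'|\uw$. Hence
\[
\int gf\le\ua+\int\bigl(\theta g\sqrt{2\uw}-|g'|\uw\bigr)\le\ua+\frac{\theta^2}2\int\frac{g^2}{|g'|}.
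\]
If $\ua=0$, then $g=0$ gives equality. Otherwise let $r$ be the first zero of $\uw$. Take $g(s)=\exp(-\theta\int_0^s(2\uw)^{-1/2})$ for $s<r$ and $g=0$ for $s\ge r$. On $(0,r)$ we have $(g\uw)'=\theta^2g^2/(2|g'|)-gf$, and integration gives equality.
\end{proof}

For a smooth concave utility $\phi$ with $\phi'=g\circ S$, the expression in braces is
\[
\frac d{dt}\int\phi\,d\rho_t-\int\frac{\theta^2(\phi')^2}{2|\phi''|}\,d\rho_t .
\]
This is the growth of expected utility demanded by the flow, minus the largest growth the market can deliver. The expression is homogeneous of degree one in $g$. So $\ua=0$ exactly when $2\int gf\le\theta^2\int g^2/|g'|$ for all $g$. This is the variational principle of \citet{bd} for front speeds, and their trial function is a marginal utility.

\section{Travelling Waves}\label{sec:waves}

In this section $f$ is Lipschitz on $[0,L]$ and $f(0)=f(L)=0$. No sign condition is imposed. A \emph{semi-wave} of speed $\theta$ is a nondecreasing solution of \eqref{eq:wave} on a half-line, with values in $[0,L]$. We call it \emph{lower} if it is defined on $[0,\infty)$ and $U(0)=0$, and \emph{upper} if it is defined on $(-\infty,0]$ and $U(0)=L$.

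\begin{thm}\label{thm:waves}
\begin{enumerate}
\item The least input $\ua$ is the maximum of $\frac12U'(0)^2$ over lower semi-waves of speed $\theta$.
\item If $\ua=0$, the greatest saving $G(0)$ is the maximum of $\frac12U'(0)^2$ over upper semi-waves of speed $\theta$.
\item Let $u$ be the solution of $u_\tau=u_{zz}+f(u)$ with values in $[0,L]$ and $u(0,z)=L\mathbf 1_{\{z>0\}}$. The critical Sharpe ratio is its spreading speed:
\[
\theta^*(f)=\inf\Bigl\{\theta\ge0:\ \lim_{\tau\to\infty}u(\tau,-\theta\tau)=0\Bigr\}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
We begin with the usual phase-plane correspondence. A nonconstant semi-wave has $U'>0$ on the open half-line. Indeed, at a zero of $U'$ we would have $U''=0$ and $f(U)=0$, so $U$ would be constant. Hence $w(U)=\frac12(U')^2$ defines a solution of \eqref{eq:ode}. It extends continuously to the limit $r$ of $U$ at infinity, and $w(r)=0$ because $U$ is bounded.

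Conversely, let $w$ be a positive solution of \eqref{eq:ode} on $[0,r)$ or on $(r,L]$, with $w(r)=f(r)=0$. Let $K$ be the Lipschitz constant of $f$. The maximum $m$ of $w$ within distance $\ell$ of $r$ satisfies $m\le\theta\ell\sqrt{2m}+K\ell^2/2$, so $m\le(2\theta^2+K)\ell^2$. Thus $\int ds/\sqrt{2w}$ diverges at $r$, and $U'=\sqrt{2w(U)}$ defines a lower or an upper semi-wave with limit $r$.

(i) Lemma~\ref{lem:extremal}(iii) gives $\frac12U'(0)^2\le\ua$. If $\ua=0$, the constant $U=0$ gives equality. Otherwise let $r$ be the first zero of $\uw$. It suffices to show that $f(r)=0$, which is clear if $r=L$. If $r<L$, then $-f(r)=\uw'(r-)\le0$, while $0\le\uw(r+\ell)\le-f(r)\ell+o(\ell)$ as $\ell\downarrow0$. Hence $f(r)=0$.

(ii) Let $w$ on $[r,L]$ come from a nonconstant upper semi-wave. The function equal to $\ow^0$ on $[0,r]$ and to $\max\{w,\ow^0\}$ on $[r,L]$ belongs to $\cW_\theta(f)$ and vanishes at $0$. Hence $w(L)\le G(0)$. If $G(0)=0$, the constant $U=L$ gives equality. Otherwise let $r$ be the last zero of $\ow^0$. Either $r=0$, or $r$ is an interior minimum of the $C^1$ function $\ow^0$. In both cases $f(r)=0$, so $\ow^0$ on $(r,L]$ defines an upper semi-wave that gives equality.

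(iii) Let $\theta>\theta^*$. By \eqref{eq:spare}, the last zero of $\ow^0$ is $0$, so there is an upper semi-wave with $U(-\infty)=0$. The comparison principle gives $u(\tau,z)\le U(z+\theta\tau+1)$ on $\{z+\theta\tau\le-1\}$. Hence $u(\tau,-\theta'\tau)\to0$ for all $\theta'>\theta$.

Now let $0\le\theta<\theta^*$. By (i) there is a lower semi-wave with $U(+\infty)>0$. Comparison gives $u(\tau,z)\ge U(z+\theta\tau-1)$ on $\{z+\theta\tau\ge1\}$. Hence $\liminf u(\tau,-\theta'\tau)>0$ for all $\theta'<\theta$.
\end{proof}

By \eqref{eq:coord}, $f$ has the sign of the velocity of the quantiles. A flow in which all quantiles rise has a monostable reaction term. A flow in which the low quantiles fall and the high ones rise has a bistable one.

Moreover, every $C^1$ function $f$ that is positive on $(0,L)$, with simple zeros at $0$ and $L$, is the reaction term of a flow. To see this, put $v=\int_0^Lf$, solve $S'=f(S)/v$ with $S(0)=L/2$, and translate the density $\rho=(S')^2$ at speed $v$. The critical Sharpe ratio therefore has no simpler general description than the speed of a monostable front.

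\section{Explicit Results}\label{sec:explicit}

In this section $\theta>0$ is constant.

\subsection{Flows with cash saving}

\begin{cor}[Stationary wealth]\label{cor:stationary}
Let $\rho_t=\rho$ for all $t$, and let $\operatorname{sd}(\rho)$ be its standard deviation. Then $\ua=0$ and $G(a)=\frac12(\sqrt{2a}+\theta L)^2$. In particular, the supremum of the expected saving rate without input is
\[
G(0)=\frac{\theta^2}2\Bigl(\int_\R\sqrt\rho\,dx\Bigr)^2\le\pi\,\theta^2\operatorname{sd}(\rho).
\]
Equality holds exactly for Student distributions with three degrees of freedom, of any location and scale.
\end{cor}
\begin{proof}
Here $f=0$. Every $w\in\cW_\theta(0)$ satisfies $(\sqrt{2w+\varepsilon})'\le\theta$ for all $\varepsilon>0$, so $\ow^a=\frac12(\sqrt{2a}+\theta s)^2$. The bound is Carlson's inequality. To prove it, centre $\rho$ and write $\varsigma=\operatorname{sd}(\rho)$. By Cauchy--Schwarz,
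\[
L^2\le\int(\varsigma^2+x^2)\rho\,dx\int\frac{dx}{\varsigma^2+x^2}=2\pi\varsigma ,
\]
with equality exactly when $\rho$ is proportional to $(\varsigma^2+x^2)^{-2}$. That density does have variance $\varsigma^2$.
\end{proof}

The factor $(\int\sqrt\rho)^2$ is the exponential of the R\'enyi entropy of order $1/2$. The saving comes from the non-uniqueness in \eqref{eq:ode}. The solution $w=0$ holds no risky asset, whereas $w=\frac12\theta^2s^2$ keeps the wealth moving within its fixed distribution and collects the risk premium. For a uniform distribution on an interval $[0,\ell]$, the latter solution gives $\sqrt A=\theta x$, which is the growth-optimal portfolio.

When the lowest quantiles of a self-financing feedback are falling, this source of cash is absent.

\begin{prop}
Suppose that a self-financing long one-fund feedback follows the flow. Suppose also that, for almost every $t$, its function $w$ is positive on $(0,L_t)$ and $v\le0$ near the lower end of $J_t$. Then $G_t(0)=0$ and $\theta^*(f_t)=\theta$ for almost every $t$.
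\end{prop}
\begin{proof}
Both $w$ and $\ow^0\ge w$ solve \eqref{eq:ode}. With $p=\sqrt{2w}$ and $\bar p=\sqrt{2\ow^0}$, we have $(\bar p-p)'=f\,(\bar p-p)/(p\bar p)$ on $(0,L)$. Near $0$ the function $\bar p-p$ is nonnegative, nonincreasing and starts from zero, so it vanishes there. By Gronwall's lemma it vanishes on $(0,L)$. Thus $G(0)=w(L)=0$, and Corollary~\ref{cor:noinput} gives $\theta^*=\theta$.
\end{proof}

An example is $X_t=5+t+W_t$ with $d=1$ and $\theta=1$. It ends at the target $\mathcal N(6,1)$, for which \citet{glln} observe no saving.

\subsection{Flows with cash input}

We now ask how fast a wealth distribution can be moved upwards without changing its shape. Let $\rho$ be a positive log-concave density on $\R$, and let $\rho_t(x)=\rho(x-vt)$ with a constant $v>0$. Using right derivatives, put
\[
\lambda=\lim_{x\to-\infty}(\log\rho)'(x)\in(0,\infty],\qquad v^*=\frac{\theta^2}{2\lambda}.
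\]

\begin{thm}[Translating wealth]\label{thm:translation}
\begin{enumerate}
\item If $v\le v^*$, a self-financing strategy follows the flow, and $G(0)\ge\theta^2L^2/8$. If $v>v^*$, then $\ua>0$.
\item If $\lambda<\infty$ and $v=(1+\delta^2)v^*$ with $\delta>0$, then $\ua\le\frac14v\lambda L^2e^{2-2\pi/\delta}$.
\item If moreover $\lambda-(\log\rho)'(x)=o(x^{-2})$ as $x\to-\infty$, then $\delta\log\ua\to-2\pi$ as $\delta\downarrow0$. Consequently
\[
\frac v{v^*}-1\sim\frac{4\pi^2}{\log^2\ua}\qquad\text{as }v\downarrow v^* .
\]
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq:coord}, $f'(S(x))=\frac v2(\log\rho)'(x)$. So $f$ is concave and positive, $f(0+)=0$, and $f(s)/s$ increases to $k:=v\lambda/2$ as $s\downarrow0$.

We compare $f$ with the function $\kappa s\mathbf 1_{\{s<r\}}$, where $0<r\le L$, $\kappa=\frac14\theta^2(1+\omega^2)$ and $\omega>0$. The function $U(z)=Ce^{\theta z/2}\sin(\theta\omega z/2)$ solves $U''-\theta U'+\kappa U=0$. For $C>0$ it increases until $\theta\omega z/2=\pi-\arctan\omega$. Choose $C$ so that its value at that point is $r$. Then $w(U)=\frac12(U')^2$ solves \eqref{eq:ode} on $[0,r]$ for the comparison term, and $w(r)=0$. By Lemma~\ref{lem:extremal}(iii), its extension by zero is the least element. Its value at $0$ is
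\begin{equation}\label{eq:linear}
\frac12\kappa r^2\exp\Bigl(-\frac{2(\pi-\arctan\omega)}\omega\Bigr).
\end{equation}
We use this together with the monotonicity in Lemma~\ref{lem:extremal}(ii).

(i) If $v\le v^*$, then $f(s)\le\theta^2s/4$, so $\theta^2s^2/8\in\cW_\theta(f)$. Hence $\ua=0$ and $G(0)\ge\theta^2L^2/8$. Since $\check f\le0$, we have $\theta^*(\check f)=0$, and Theorem~\ref{thm:self} applies. If $v>v^*$, then $k>\theta^2/4$. Thus $f\ge\kappa s\mathbf 1_{\{s<r\}}$ for some $\omega,r>0$, and \eqref{eq:linear} gives $\ua>0$.

(ii) Here $k=\frac14\theta^2(1+\delta^2)$ and $f(s)\le ks$. Apply \eqref{eq:linear} with $\omega=\delta$ and $r=L$, and use $\arctan\delta\le\delta$.

(iii) As $x\to-\infty$ we have $S'/S=f(S)/(vS)\to\lambda/2$, so $\log S(x)\sim\lambda x/2$. Concavity gives $f(s)/s\ge f'(s)$. The hypothesis therefore implies $1-f(s)/(ks)=o(1/\log^2s)$ as $s\downarrow0$, and the left-hand side does not depend on $v$. Fix $\varepsilon\in(0,1)$ and take $r=e^{-\varepsilon/\delta}$. For small $\delta$ and all $s<r$,
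\[
\frac{f(s)}s\ge\frac{\theta^2}4(1+\delta^2)\bigl(1-o(\delta^2)\bigr)\ge\frac{\theta^2}4\bigl(1+(1-\varepsilon)^2\delta^2\bigr).
\]
Formula \eqref{eq:linear} with $\omega=(1-\varepsilon)\delta$ gives $\liminf\delta\log\ua\ge-2\varepsilon-2\pi/(1-\varepsilon)$. Let $\varepsilon\downarrow0$ and combine with (ii).
\end{proof}

Part (iii) is the portfolio form of the correction found by \citet{brunet} for fronts with a cutoff, and the sinusoidal comparison function is theirs. Rigorous versions for fronts and for branching Brownian motion with absorption are in \citet{dpk} and \citet{bbs}.

For a normal distribution $\lambda=\infty$, so every upward translation needs cash, however large the Sharpe ratio. For the logistic density $\rho=\frac\lambda4\operatorname{sech}^2(\lambda x/2)$, all three parts apply and $\lambda L^2=\pi^2$. A speed ten per cent above $v^*$ is impossible without input. By (ii), it becomes possible with an expected input rate below $5\times10^{-8}\,v$.

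\section{Conclusion}

For a prescribed flow of wealth distributions, the least cash input and the greatest cash saving are boundary values of the extremal solutions of one scalar differential inequality. That inequality describes travelling waves whose speed is the Sharpe ratio. It also decides whether the flow is self-financing, and it gives the portfolio of least local variance. Path dependence and additional funds do not improve any of these quantities. The results assume a deterministic Sharpe ratio, or one that depends on current wealth, and densities supported on intervals. We have not treated distributions with atoms or gaps, or markets driven by an external stochastic factor.

\appendix
\section{Appendices}

\subsection{}\label{app:terminal}
\begin{proof}[Proof of Proposition~\ref{prop:terminal}]
Work in the Brownian filtration, with state-price density $\xi_t=\exp(-\int_0^t\nu^\intercal dW-\frac12\int_0^t\theta^2)$. Choose an $\mathcal F_1$-measurable $Y\sim\bar\rho_1$, and numbers $p,q>0$ with $\E[\xi_1Y]+p-q=x_0$. The variable $\zeta=\xi_{1/2}$ is lognormal and nondegenerate, so we can define
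\[
C=\frac{p\,\mathbf 1_{\{\zeta<1/n\}}}{\E[\zeta\mathbf 1_{\{\zeta<1/n\}}]},\qquad I=\frac{q\,\mathbf 1_{\{\zeta>n\}}}{\E[\zeta\mathbf 1_{\{\zeta>n\}}]} .
\]
These variables are bounded, their prices are $p$ and $q$, and $\E C\ge np$, $\E I\le q/n$. The square-integrable claim $Y+C-I$ has price $x_0$. Since $\nu$ is bounded, it is replicated from $x_0$ by a square-integrable exposure $H$. Use this $H$, with $c_t=2C$ and $i_t=2I$ for $t>1/2$ and no cash flow before. Then $X_1=Y$, and it remains to take $n$ large.
\end{proof}

\subsection{}\label{app:extremal}
\begin{proof}[Proof of Lemma~\ref{lem:extremal}]
(i) By Carath\'eodory's existence theorem and sublinear growth, there is a solution on $[0,L]$ of
\[
w_n'=\theta\sqrt{2w_n^+}-f^++f^-\min\{1,nw_n^+\},\qquad w_n(L)=0 .
\]
On $\{w_n<0\}$ we have $w_n'\le0$. So the negative part of $w_n$ is nondecreasing and vanishes at $L$, which gives $w_n\ge0$. It follows that $w_n\in\cW_\theta(f)$. Since $w_n'\ge-f^+$, we also have $w_n\le\|f\|_1$.

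Let $w\in\cW_\theta(f)$. On $\{w_n>w+1/n\}$ we have $w_n'=\theta\sqrt{2w_n}-f\ge w'$. So $(w_n-w-1/n)^+$ is nondecreasing and vanishes at $L$, which gives $w_n\le w+1/n$. Hence $w_n$ converges uniformly to the pointwise infimum $\uw$ of $\cW_\theta(f)$, and $\uw(L)=0$.

The bound $|w_n'|\le|f|+\theta\sqrt{2\|f\|_1}$ shows that $\uw$ is absolutely continuous. The differential inequality passes to the limit in integrated form, so $\uw\in\cW_\theta(f)$. On a compact subinterval of $\{\uw>0\}$, the function $w_n$ solves \eqref{eq:ode} for large $n$, and hence so does $\uw$. Almost everywhere on $\{\uw=0\}$ we have $\uw'=0$, and the inequality then reads $f\le0$.

(ii) The set $\cW_\theta(f)$ grows when $\theta$ increases or $f$ decreases, which gives the monotonicity. For a second pair $(\tilde\theta,\tilde f)$, put $D=|f-\tilde f|+|\theta-\tilde\theta|\sqrt{2\|f\|_1}$. Then $\uw(s)+\int_s^LD$ belongs to $\cW_{\tilde\theta}(\tilde f)$, so the least element of that set is at most $\uw+\|D\|_1$. Exchanging the two pairs gives continuity.

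(iii) On $\{w>\uw\}$ we have $w'\ge\uw'$. So $(w-\uw)^+$ is nondecreasing on $[0,r]$ and vanishes at $r$.

(iv) For bounded Borel $y\ge0$ put $Ty(s)=a+\int_0^s(\theta\sqrt{2y}-f)$. The map $T$ preserves order. Let $w\in\cW_\theta(f)$ satisfy $w(0)\le a$; the function $\uw$ is one such element. Then $w\le Tw$. The inequality $\theta L\sqrt{2m}\le m/2+\theta^2L^2$ gives $w\le M$ when applied with $m=\max w$, and $TM\le M$ when applied with $m=M$. Hence the iterates $T^nM$ decrease and stay above every such $w$. In particular they are nonnegative. Their limit is a fixed point of $T$, and it is the required greatest element.

Finally, extend each $f_t$ by zero to a common bounded interval. The corresponding least element is the extension of $\uw_t$ by zero. The map $t\mapsto f_t\in L^1$ is Borel, so (ii) shows that $\uw$ is Borel in $(t,s)$. The function $\ow^a$ is the pointwise limit of the Borel functions $T^nM$.
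\end{proof}

\end{document}
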